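# The Worst-Case Exponent of the Optimality Gap in Multi-Stage Hybrid Federated Learning with Fixed D2D Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-stage hybrid federated learning (MH-FL), each cluster of a fog network runs a few rounds of device-to-device (D2D) consensus, and its parent samples one member. The known guarantee holds whichever members are sampled, but it involves parameter divergences that depend on the run itself. We determine the worst case in terms of the problem data. We consider balanced networks with fixed D2D rounds and positive mixing weights, convex $\eta$-smooth local losses, and a $\mu$-strongly convex global loss, with $\kappa=\eta/\mu$. Let $R$ be the largest factor by which sampling can change a device's weight, and let $a=(R-1)/(R+1)$. The asymptotic optimality gap is at most $C(R)\,\kappa^a\zeta^2/\mu$, where $\zeta$ bounds the local gradients at the optimum.

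Our main result is a lower bound that matches this up to a polylogarithmic factor for large $\kappa$. It holds for every fixed sub-hierarchy with $R>1$, when the server aggregates sufficiently many copies of it. Both bounds hold for every non-summable step size schedule bounded by $1/\eta$. With step size $1/\eta$, averaging the last $\tau$ models changes $\kappa^a$ to $(\kappa/\tau)^a$, which is again tight when it exceeds the polylogarithmic factor. For a fixed sub-hierarchy with identical clusters in each layer, the number of D2D rounds that removes the amplification grows as $\log\log\kappa$.

## I. Introduction

Federated learning trains a model on data that stays at the end devices [2]. Hosseinalipour et al. [1] extended it to fog networks with many layers. In their method, MH-FL, the nodes of a cluster average their parameters approximately over D2D links. The parent reads one of them, multiplies it by the cluster size, and passes it upward. This saves most of the uplink traffic, but the global model now depends on which nodes were read.

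### A. Fixed D2D Rounds under Arbitrary Sampling

Theorem 1 of [1] covers every sequence of sampled nodes. With step size $1/\eta$, it bounds the optimality gap $\Delta$ by

$$
\Delta(w^{(k)})\le\Big(1-\frac1\kappa\Big)^k\Delta(w^{(0)})+\frac{\eta\Phi}{2D^2}\sum_{t=0}^{k-1}\Big(1-\frac1\kappa\Big)^t\sum_C|C|^3\lambda_C^{2\theta_C}\big(\Upsilon_C^{(k-t)}\big)^2. \tag{1}
$$

Here $D$ counts the data points and $\Phi$ counts the nodes above the bottom layer. The D2D-enabled cluster $C$ runs $\theta_C$ rounds and has spectral radius $\lambda_C$. The divergence $\Upsilon_C^{(t)}$ bounds the distance between the scaled parameters of its members.

The divergences depend on the current model, which depends on earlier consensus errors. The policies of [1] break this loop by adapting $\theta_C$ to the divergence. When the number of rounds is fixed, as in the first experiment of [1], the loop remains.

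One might hope to close it by evaluating the divergences at the optimum, which would give an error floor free of $\kappa$. We show that this improvement is impossible, and we find the exact power of $\kappa$ that must be paid.

### B. Related Work

Later semi-decentralized methods assume bounded gradient diversity [3], or change the algorithm by adding gradient tracking [4], [5]. Adversarial participation has been studied under a gradient dissimilarity condition [6].

Two standard arguments apply to MH-FL itself. The first treats the consensus error as a gradient bias [7], [8]. For smooth convex local losses, the growth constant in the dissimilarity condition is of order $\kappa$ [8, Prop. 1]. This argument therefore needs weights within $O(\kappa^{-1/2})$ of uniform, which takes order $\log\kappa$ D2D rounds. The second uses the contraction of gradient steps and then converts distance to loss, which costs a full factor $\kappa$. We know of no earlier tight bound for this class of losses outside the nearly uniform regime.

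Our upper bound adapts the moving reference point of Zamani and Glineur [9], which refines the last-iterate argument of Shamir and Zhang [10]. The power-law weights follow Attia et al. [11]. Their bound for stochastic gradient descent loses a power of the horizon, and that loss was later reduced to logarithmic factors [12]. Under arbitrary sampling, we show that the power is unavoidable.

Known related lower bounds include a logarithmic last-iterate loss for nonsmooth functions [13] and forgetting under arbitrary task orders [14]. Designing a hard trajectory through its Gram matrix, and using Huber losses, are ideas from performance estimation [15]. The new difficulty here is to realize the trajectory by bounded reweighting of one fixed family of smooth losses.

### C. Summary of Contributions

All results concern the balanced networks of Sec. II under Assumptions 1 and 2.

- We bound the asymptotic gap by $C(R)\kappa^a\zeta^2/\mu$ for every sampling sequence (Theorem 1).
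- We construct losses that attain this bound up to a polylogarithmic factor, for large $\kappa$ and sufficiently many copies of any given sub-hierarchy with $R>1$ (Theorem 2). The construction also covers decaying step sizes and averages of recent models.
- We show that the rate $k^{-2/(R+1)}$ is sharp in the same sense when all devices share a minimizer (Proposition 1).
- For identical clusters within each layer, we compute how $a$ accumulates across layers. The amplification disappears at $(1+o(1))\ln\ln\kappa/\ln(1/\lambda)$ D2D rounds, where $\lambda$ is the largest spectral radius (Proposition 2 and Corollary 1).

## II. System Model and Problem Formulation

This section describes the network (Sec. II-A), the learning task (Sec. II-B), and the effect of sampling on the global update (Sec. II-C).

### A. Network Architecture

The main server has $J$ children, all of which upload to it. Each child is the root of a copy of the same sub-hierarchy, called the *branch*. The branch has $L$ layers below its root, and the children of each node form a cluster.

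The network is *balanced*: every cluster in layer $l$ has $n_l\ge2$ nodes, and all end devices hold equally many data points. A branch thus has $N=\prod_l n_l$ devices.

As in [1], a cluster works in one of two modes.

- In limited uplink transmission (LUT) mode, cluster $C$ runs $\theta_C$ rounds with a consensus matrix $V_C$. We set $P_C=V_C^{\theta_C}$. The parent samples a member $s_C$ and multiplies its vector by $|C|$.
- In extensive uplink transmission (EUT) mode, the parent sums all members. This is the case $P_C=\mathbf 1\mathbf 1^\top/|C|$.

### B. Machine Learning Task

Device $i$ has loss $f_i$, and the global loss is $F=\frac1{JN}\sum_if_i$. We write $w^*$ for its minimizer and $\Delta(w)=F(w)-F(w^*)$.

In iteration $k$, each device computes $w^{(k)}-\beta_k\nabla f_i(w^{(k)})$. These vectors are aggregated up the hierarchy, and the server divides the result by $JN$. A step size schedule is *admissible* if $0<\beta_k\le1/\eta$ and $\sum_k\beta_k=\infty$.

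### C. Aggregation as Reweighting

For a cluster $C$ on the path from device $i$ to its branch root, let $i_C$ be the member of $C$ on that path. Device $i$ reaches the server with weight

$$p_i=\prod_C|C|\,P_C[s_C,i_C].$$

The rows of each $P_C$ sum to one. By induction over the layers, the weights in a branch sum to $N$. Hence

$$
w^{(k+1)}=w^{(k)}-\frac{\beta_k}{JN}\sum_ip_i^{(k)}\nabla f_i(w^{(k)}). \tag{2}
$$

This is a gradient step on the *realized objective* $\frac1{JN}\sum_ip_i^{(k)}f_i$. A *sampling sequence* specifies every $s_C$ in every iteration.

## III. Worst-Case Analysis of MH-FL

We first state the assumptions (Sec. III-A). We then give the upper and lower bounds (Sec. III-B) and relate them to the D2D rounds (Sec. III-C).

### A. Assumptions and Definitions

**Assumption 1.** Each $f_i$ is convex and $\eta$-smooth, and $F$ is $\mu$-strongly convex. We write $\kappa=\eta/\mu$.

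This adds local convexity and smoothness to the assumption of [1], which concerns only $F$. Our lower bounds therefore also apply to the class considered there.

**Assumption 2.** Each $V_C$ is symmetric with $V_C\mathbf 1=\mathbf 1$. Both $V_C$ and $\theta_C$ are constant over time, and $P_C$ has positive entries.

For the constant edge weights used in [1], positivity holds once $\theta_C$ reaches the diameter of the cluster.

**Definition 1.** Let $p_i^-$ and $p_i^+$ be the smallest and largest values of $p_i$ over all samplings. The *weight ratio* and the *sampling exponent* are

$$R=\max_i\frac{p_i^+}{p_i^-},\qquad a=\frac{R-1}{R+1}.$$

The columns of $P_C$ also sum to one, so $1/R\le p_i^-\le1\le p_i^+$.

**Definition 2.** The heterogeneity at the optimum is $\zeta=\max_i\|\nabla f_i(w^*)\|$. The aggregation error at the optimum is

$$B=\max_{\text{samplings}}\Big\|\frac1{JN}\sum_ip_i\nabla f_i(w^*)\Big\|.$$

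Since $B\le\zeta$, we state upper bounds with $B$ and lower bounds with $\zeta$.

### B. Convergence Bounds

*1) General upper bound.* Let $\bar\Delta_\tau^{(k)}$ be the mean of $\Delta$ over $w^{(k-\tau+1)},\dots,w^{(k)}$. By convexity, it also bounds the gap of the average of these models. The following result is proved in Appendix A.

**Theorem 1.** *Under Assumptions 1 and 2, every sampling sequence satisfies the following.*

*(i) If $\beta_k\equiv1/\eta$ and $1\le\tau\le k$, then*

$$\bar\Delta_\tau^{(k)}\le\frac{R\,\eta}{\tau^a(k+1)^{1-a}}\Big(\|w^{(0)}-w^*\|+\frac{4(k+1)B}{\eta}\Big)^2.$$

*(ii) If $\beta_k\equiv1/\eta$ and $1\le\tau\le\kappa$, then*

$$\limsup_{k\to\infty}\bar\Delta_\tau^{(k)}\le169R^3\Big(\frac\kappa\tau\Big)^a\frac{B^2}\mu.$$

*(iii) For every admissible schedule,*

$$\limsup_{k\to\infty}\Delta(w^{(k)})\le339R^3e^{4\sqrt R}\,\kappa^a\frac{B^2}{\mu}.$$

*If the sampled nodes never change, the limit is at most $2R^2B^2/\mu$.*

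*2) Matching lower bound.* We next show that the exponent $a$ is attained on every branch (see Appendix B).

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix a branch satisfying Assumption 2, and fix $\mu,\eta$ with $\kappa\ge3$. Put $Z=(2N\ln\kappa)^{C_0}$, and let $\tau\ge1$ be an integer with $(\kappa/\tau)^a\ge Z$.*

*Then there are $J\le\kappa Z$ and $\mu$-strongly convex, $\eta$-smooth local losses, in dimension at most $Z$ and with $\zeta>0$, for which the following holds. For every initial model and admissible schedule, some sampling sequence produces infinitely many windows of $\tau$ consecutive models such that*

$$
\Delta(w)\ge\frac1Z\Big(\frac\kappa\tau\Big)^a\frac{\zeta^2}\mu \tag{3}
$$

*for every $w$ in the convex hull of the window. If $\beta_k\equiv1/\eta$, this also happens almost surely when all nodes are sampled independently and uniformly.*

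**Remark 1.** Suppose the broadcast model is $w^*$. The divergence of a cluster is then at most $2\zeta/\eta$ times the number of data points held at or below one member. Both $\Phi$ and the number of LUT clusters are at most $JN$. Substituting these divergences into (1) gives a floor of at most $2N^3\zeta^2/\mu$, which (3) exceeds by $\kappa^{a-o(1)}$ when $\tau=1$. Thus the divergences in (1) cannot be replaced by their values at the optimum.

**Main takeaways.** For a fixed branch with $R>1$, the worst-case asymptotic gap over all $J$ and all losses is $\kappa^a\zeta^2/\mu$, up to factors polylogarithmic in $\kappa$. The factor $\kappa^a$ comes entirely from changing the sampled nodes, since any fixed choice avoids it. Smaller steps do not lower the exponent. With step size $1/\eta$, averaging removes the power of $\kappa$ only when the window has length $\kappa^{1-o(1)}$.

The almost-sure statement concerns rare excursions. It gives no lower bound on the expected gap.

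*3) Devices with a common minimizer.* When $\zeta=0$, Theorem 1(i) gives the rate $k^{a-1}=k^{-2/(R+1)}$, independently of $\mu$. This rate is also sharp, and the loss can rise far above its initial value (see Appendix C).

**Proposition 1.** *Assume the conditions of Theorem 2 with $\tau=1$ and $\beta_k\equiv1/\eta$. There are an instance with $\zeta=0$, a model $w^{(0)}\ne w^*$, a sampling sequence and an iteration $k\ge\kappa/Z$ such that*

$$\Delta(w^{(k)})\ge\frac{\kappa^a}Z\,\Delta(w^{(0)})\qquad\text{and}\qquad\Delta(w^{(k)})\ge\frac{\eta\|w^{(0)}-w^*\|^2}{Z\,k^{1-a}}.$$

### C. Network Depth and the Number of D2D Rounds

The next two results connect the exponent to the consensus matrices (see Appendix D).

**Proposition 2.** *Under Assumption 2, suppose all clusters in layer $l$ use the same $P_l=V_l^{\theta_l}$. Let $\lambda_l$ be the spectral radius of $V_l-\mathbf 1\mathbf 1^\top/n_l$. Let $R_l$ be the largest ratio of two entries in one column of $P_l$, and put $a_l=(R_l-1)/(R_l+1)$. Then*

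$$a=\tanh\Big(\sum_l\operatorname{artanh}a_l\Big),\qquad\lambda_l^{\theta_l}\le a_l\le(n_l-1)\lambda_l^{\theta_l}.$$

**Corollary 1.** *Fix the matrices $V_l$ of such a branch, with $\lambda=\max_l\lambda_l\in(0,1)$. Let every LUT cluster run $\theta$ rounds, and let $\beta_k\equiv1/\eta$ and $\kappa\ge3$. Let $\theta_0$ be the least integer with $\sum_l(n_l-1)\lambda^{\theta_0}\le1/2$, and put*

$$\theta^*=\frac{\ln\ln\kappa}{\ln(1/\lambda)}.$$

1. *If $\theta\ge\theta^*+\theta_0$, then $\limsup_k\Delta(w^{(k)})=O(B^2/\mu)$ for all losses satisfying Assumption 1 and all sampling sequences. The implied constant is absolute.*
2. *Fix $\xi\in(0,1)$. If $\theta_0\le\theta\le(1-\xi)\theta^*$ and $\kappa$ is large enough, then some $J$, losses and sampling sequence give*
$$\limsup_k\Delta(w^{(k)})\ge e^{(\ln\kappa)^\xi/2}\,\zeta^2/\mu>0.$$

## IV. Worked Example

We evaluate the exponent for clusters of five nodes, the size used in [1]. Take complete cluster graphs with edge weight $1/10$. Then $V=\frac12I+\frac1{10}\mathbf 1\mathbf 1^\top$, and

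$$R=\Big(\frac{2^\theta+4}{2^\theta-1}\Big)^L.$$

The table gives the resulting values of $a$.

| D2D rounds $\theta$ | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| 1 | 0.714 | 0.946 | 0.991 |
| 3 | 0.263 | 0.492 | 0.669 |
| 5 | 0.075 | 0.148 | 0.221 |
| 8 | 0.010 | 0.019 | 0.029 |

Small exponents add almost linearly across layers, and each further round roughly halves them. These are asymptotic exponents. The factor $Z$ is large, so Theorem 2 does not predict losses at moderate $\kappa$.

## V. Conclusion and Future Work

For balanced networks with fixed D2D rounds, positive weights and smooth convex local losses, we found the worst-case power of the condition number in the optimality gap of MH-FL. It equals $(R-1)/(R+1)$, and it depends on the topology, the depth and the D2D rounds only through $R$.

The lower bound lets the number of branches and the dimension grow with $\kappa$. The worst case with either one fixed is not determined here. It would also be useful to remove the factor $Z$, and to estimate how often the excursions occur under uniform sampling.

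## Appendix A: Proof of Theorem 1

Dividing the losses by $\eta$, we may take $\eta=1$. We write $w_t$ for $w^{(t)}$.

We use two standard facts about a step $w^+=w-\beta\nabla f(w)$ with $\beta\le1$ on a convex, $1$-smooth function $f$. First,

$$\beta\big(f(w^+)-f(x)\big)\le\tfrac12\|w-x\|^2-\tfrac12\|w^+-x\|^2\quad\text{for all }x.$$

Second, if $f$ is $\mu'$-strongly convex, then $w\mapsto w^+$ is $(1-\beta\mu')$-Lipschitz.

### PART I: One Iteration

Define the nonnegative convex functions

$$h_i(w)=f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle.$$

Their mean is $\Delta$. Let $G$ be the mean of $p_i^-h_i$, and let $H_t$ be the mean of $p_i^{(t)}h_i$. Then

$$\Delta/R\le G\le H_t\le RG\le R\Delta.$$

Up to a constant, the realized objective is $H_t+\langle b_t,\cdot\rangle$ with $\|b_t\|\le B$. It is convex and $1$-smooth. Hence, for all $x$,

$$
\tfrac12\|w_{t+1}-x\|^2+\beta_tG(w_{t+1})\le\tfrac12\|w_t-x\|^2+\beta_tRG(x)+\beta_tB\|w_{t+1}-x\|. \tag{4}
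$$

### PART II: A Moving Reference Point

Consider steps $0,\dots,k-1$, and a final window $t_0,\dots,k-1$ of total size $\tau=\sum_{t=t_0}^{k-1}\beta_t\ge1$. Put $m=1/(R+1)$, so that $2m=1-a\le1$ and $Rm=1-m$. Define

$$u_t=1+\sum_{s=t}^{k-1}\beta_s,\qquad A_t=\max(u_t,1+\tau)^{-m},\qquad S_t=\sum_{s=t}^{k-1}\beta_sA_s.$$

The sequence $A_t$ is nondecreasing, and it is constant for $t\ge t_0$. Comparison with an integral gives $S_t\le(u_t^{1-m}-1)/(1-m)$.

For $t<t_0$, write $u=u_{t+1}$. Then $A_{t+1}-A_t\le m\beta_tu^{-m-1}$, so

$$
RS_{t+1}(A_{t+1}-A_t)\le\beta_tu^{-2m}(1-u^{m-1})\le\beta_t(u+1)^{-2m}\le\beta_tA_t^2. \tag{5}
$$

The middle step uses $1-u^{m-1}\le u/(u+1)\le(u/(u+1))^{2m}$.

Set $x_0=w^*$ and $A_{t+1}x_{t+1}=A_tx_t+(A_{t+1}-A_t)w_{t+1}$. This gives

$$A_{t+1}(w_{t+1}-x_{t+1})=A_t(w_{t+1}-x_t),$$

and, by convexity,

$$A_{t+1}G(x_{t+1})\le A_tG(x_t)+(A_{t+1}-A_t)G(w_{t+1}).$$

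Define the potential

$$\mathcal E_t=\tfrac12A_t^2\|w_t-x_t\|^2+RS_tA_tG(x_t)+\sum_{t_0\le s<t}\beta_sA_s^2G(w_{s+1}).$$

Multiply (4) at $x=x_t$ by $A_t^2$. Use the two relations above and $S_t=\beta_tA_t+S_{t+1}$. The net coefficient of $G(w_{t+1})$ is nonpositive for $t<t_0$ by (5), and it is zero for $t\ge t_0$. Therefore

$$\mathcal E_{t+1}\le\mathcal E_t+\beta_tBA_t\sqrt{2\mathcal E_{t+1}},\qquad\text{and so}\qquad\sqrt{2\mathcal E_{t+1}}\le\sqrt{2\mathcal E_t}+2\beta_tBA_t.$$

Let $r_t=\|w_t-w^*\|$. Summing, with $G(w^*)=0$ and $S_0\le2u_0^{1-m}$, gives

$$\sqrt{2\mathcal E_k}\le u_0^{-m}(r_0+4Bu_0).$$

Keep only the last term of $\mathcal E_k$, and use $(1+\tau)^{2m}\le2\tau^{1-a}$. We obtain

$$
\frac1\tau\sum_{t=t_0}^{k-1}\beta_t\Delta(w_{t+1})\le R\,\tau^{-a}u_0^{a-1}(r_0+4Bu_0)^2. \tag{6}
$$

With $\beta_t\equiv1$, this is statement (i).

### PART III: The Asymptotic Gap

Since $p_i\ge1/R$, each realized objective is $1/(R\kappa)$-strongly convex. Hence

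$$r_{t+1}\le\Big(1-\frac{\beta_t}{R\kappa}\Big)r_t+\beta_tB,$$

and $\limsup r_t\le R\kappa B$.

Apply (6) to the shortest stretch of steps ending at $k$ whose total size is at least $R\kappa$. For this stretch, $R\kappa\le u_0\le3R\kappa$. The right side of (6) is then at most

$$169R^3(\kappa/\tau)^aB^2/\mu+o(1).$$

This proves (ii).

For (iii), take the shortest final window of total size at least $1$. Its size is below $2$, and by the bound just obtained it contains a model $w_t$ with $\Delta(w_t)\le169R^3\kappa^aB^2/\mu+o(1)$.

The function $y=\sqrt{2\Delta}$ is $1$-Lipschitz, and $\|\nabla H_s\|^2\le2H_s\le Ry^2$. Therefore

$$y(w_{s+1})+B\le(1+\beta_s\sqrt R)\,(y(w_s)+B).$$

It follows that $\Delta(w_k)\le e^{4\sqrt R}(2\Delta(w_t)+B^2)$, which gives the stated bound.

If the samples never change, the models converge to the minimizer $\hat w$ of one realized objective. Comparing its values at $\hat w$ and $w^*$ gives

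$$\Delta(\hat w)/R\le B\|\hat w-w^*\|\le B\sqrt{2\Delta(\hat w)/\mu}.$$

Thus $\Delta(\hat w)\le2R^2B^2/\mu$. ∎

## Appendix B: Proof of Theorem 2

We drive the model along a polygonal path $x_d\to x_{d-1}\to\dots\to x_0$. Each vertex has its own losses, which are large there and almost zero at the other vertices. The losses of vertices left well behind get a high weight and push the model forward. Those of the current vertices get a low weight and resist less. The global loss therefore rises along the path.

Part I builds the path and Part II builds the losses. Part III places the losses in the network, and Part IV chooses the samples.

**Parameters.** Set

$$\gamma=\frac1{\ln\kappa},\quad h=a-\gamma,\quad c=1-h,\quad W=\Big\lceil\frac{224}{\gamma^2}\Big\rceil,\quad\varepsilon=\frac1W,\quad\delta=\frac\gamma8.$$

The hypothesis gives $a\ln\kappa\ge\ln Z\ge2$. Hence $h\ge\gamma$, and clearly $c\ge\gamma$. Let $t_j=e^{j\varepsilon^2}$. For an integer $d\ge1$, put

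$$T=t_{d+W},\quad Q=2d+4,\quad\nu=\frac{\varepsilon\gamma^2}{18(d+1)},\quad\mu_0=\frac{\varepsilon\gamma}{3T},\quad\Lambda=\frac{5QN}{\nu\varepsilon^3}.$$

Choose the largest $d$ such that

$$\kappa\mu_0\ge\tau\Lambda. \tag{7}$$

Write "poly" for any quantity bounded by a fixed power of $2N\ln\kappa$, with the power independent of $C_0$. Since $\kappa/\tau\ge Z$, the value $d=1$ satisfies (7) when $C_0$ is large.

Condition (7) forces $T\le\kappa$, so $d\le\varepsilon^{-2}\ln\kappa$. Hence $d$, $Q$, $1/\nu$ and $\Lambda$ are poly. Maximality of $d$ gives $T\ge\kappa/(\tau\cdot\mathrm{poly})$. Since $T^\gamma\le e$,

$$T^h\ge(\kappa/\tau)^a/\mathrm{poly}. \tag{8}$$

Finally, for $0\le j,u\le d$, define

$$E_j=t_j^{-h},\qquad D_j=\varepsilon(t_{j+W}-t_j),\qquad m_{ju}=\min(1,E_j/E_u).$$

The loss at $x_j$ will be about $E_j$, and the segment ending at $x_j$ will take time about $D_j$. Note that $\varepsilon^2t_j\le D_j\le e^\varepsilon\varepsilon^2t_j$.

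### PART I: The Path

**Lemma 1.** *There are vectors $x_0,\dots,x_d\in\mathbb R^{d+1}$ and numbers $Y_{ju}$ with the following properties, for all indices in $\{0,\dots,d\}$.*

*(a) We have $|Y_{ju}|\le(1+h)m_{ju}$, $\;|Y_{j+1,u}-Y_{ju}|\le8\varepsilon m_{ju}$, and $Y_{jj}\ge c-4\varepsilon$.*

*(b) The increments satisfy*

$$\Big|\frac{\langle x_{j+1}-x_j,x_u\rangle}{D_jE_u}-Y_{ju}\Big|\le2\varepsilon m_{ju},\qquad\|x_{j+1}-x_j\|^2\le7\varepsilon D_jE_j.$$

*(c) We have $\|x_j\|^2\le3T^{1-h}/\gamma$, and $\|\sum_jb_jx_j\|^2\ge\varepsilon^3\sum_jb_j^2$ for all real $b_j$.*

*Proof.* In the space $L^2((0,\infty),\,h\omega^{-h}d\omega)$, define for $0<t\le T$

$$
z_t(\omega)=\begin{cases}0,&\omega\le t,\\(1+h)\,t/\omega+c,&t<\omega\le T,\\(1+h)(t+cT/h)/\omega,&\omega>T.\end{cases}
$$

Let $t\le s\le T$. The interval $(s,T]$ contributes to $\langle z_t,z_s\rangle$ the amount

$$h(1+h)ts\,(s^{-1-h}-T^{-1-h})+c(1+h)(t+s)(s^{-h}-T^{-h})+hc\,(T^{1-h}-s^{1-h}).$$

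The interval $(T,\infty)$ contributes $h(1+h)T^{-1-h}(t+cT/h)(s+cT/h)$. Adding the two gives

$$\langle z_t,z_s\rangle=(1+h)\,t\,s^{-h}+c\,s^{1-h}+\frac ch\,T^{1-h}\qquad(t\le s). \tag{9}$$

Let $\psi(t,s)=\partial_t\langle z_t,z_s\rangle$. It equals $(1+h)s^{-h}$ for $t<s$. For $t>s$ it equals $t^{-h}\,[c^2-h(1+h)s/t]$, and the bracket lies in $[1-3h,1]$. Thus

$$|\psi(t,s)|\le(1+h)\max(t,s)^{-h}. \tag{10}$$

Smooth the curve by a moving average, and set

$$y_j=\varepsilon\sum_{l=0}^{W-1}z_{t_{j+l}}\quad(0\le j\le d+1),$$

$$g_j=\frac{y_{j+1}-y_j}{D_j}=\frac{z_{t_{j+W}}-z_{t_j}}{t_{j+W}-t_j},\qquad Y_{ju}=\frac{\langle g_j,y_u\rangle}{E_u}.$$

The number $\langle g_j,y_u\rangle$ is the mean of $\psi(t,s)$, with $t$ uniform on $[t_j,t_{j+W}]$ and $s$ uniform on $\{t_u,\dots,t_{u+W-1}\}$. So (10) gives the first bound in (a).

The laws of $t$ for $j$ and $j+1$ have total variation distance

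$$\frac{t_{j+W+1}-t_{j+W}}{t_{j+W+1}-t_{j+1}}\le2\varepsilon.$$

Together with (10), this gives the second bound.

For the third bound, (9) shows that $\|y_j\|^2=\hat c\,t_j^{1-h}+cT^{1-h}/h$, where $\hat c\ge2e^{-\varepsilon}$ does not depend on $j$. Therefore

$$\|y_{j+1}\|^2-\|y_j\|^2\ge2e^{-\varepsilon}c\,\varepsilon^2t_jE_j\ge2c\,e^{-2\varepsilon}D_jE_j.$$

By (10),

$$\|y_{j+1}-y_j\|^2=\varepsilon D_j\langle g_j,z_{t_{j+W}}-z_{t_j}\rangle\le4\varepsilon D_jE_j.$$

The first of these two left sides minus the second equals $2D_jE_jY_{jj}$. Hence $Y_{jj}\ge ce^{-2\varepsilon}-2\varepsilon\ge c-4\varepsilon$.

Now take orthonormal vectors $e_0,\dots,e_d$ orthogonal to the $L^2$ space, and put

$$x_j=y_j+\sqrt{\varepsilon D_jE_j}\;e_j.$$

The added terms change the ratio in (b) only for $u\in\{j,j+1\}$. There $m_{ju}=1$, and the change is at most $2\varepsilon$. They add at most $3\varepsilon D_jE_j$ to the squared increment. This proves (b).

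By (9), $\|x_j\|^2\le(2+1/h)T^{1-h}$. Also, $\varepsilon D_jE_j\ge\varepsilon^3$. These two bounds prove (c). In particular, the $x_j$ are linearly independent, and we identify their span with $\mathbb R^{d+1}$. ∎

### PART II: Losses That Can Be Steered along the Path

Define linear functionals $\ell_u^\pm$ by their values on this basis:

$$\ell_u^\pm(x_j)=\mathbb 1_{\{u=j\}}+\nu\big(Y_{ju}/c\pm\delta m_{ju}\big).$$

By Lemma 1(a),

$$|Y_{ju}/c\pm\delta m_{ju}|\le3m_{ju}/\gamma. \tag{11}$$

Let $\mathrm{Hub}(y)$ equal $y^2/(2\nu)$ for $|y|\le\nu$, and $|y|-\nu/2$ otherwise. Its derivative is $y/\nu$ clipped to $[-1,1]$. Set

$$\varphi_u^\pm(w)=\tfrac12E_u\,\mathrm{Hub}\big(\ell_u^\pm(w)\big).$$

By (11) and Lemma 1(c), $\|\nabla\ell_u^\pm\|\le2\varepsilon^{-3/2}$. Each $\varphi_u^\pm$ is therefore convex, $\varepsilon^{-3/2}$-Lipschitz and $2/(\nu\varepsilon^3)$-smooth. It is minimized at $0$, where it vanishes.

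**Lemma 2.** *Let $j<d$, let $w$ lie on the segment $[x_j,x_{j+1}]$, and let $D_j\le D'\le(1+\varepsilon)D_j$. There are weights $q_u^\pm\in[1-a,1+a]$ such that*

$$\sum_{u,\pm}q_u^\pm\nabla\varphi_u^\pm(w)+\mu_0w=\frac{x_{j+1}-x_j}{D'}. \tag{12}$$

*Proof.* Let $\sigma_u^\pm=\mathrm{Hub}'(\ell_u^\pm(w))$. Take the inner product of (12) with each $x_u$ and divide by $E_u$. Since the $x_u$ form a basis, (12) is equivalent to

$$\tfrac12\big(q_u^+\sigma_u^++q_u^-\sigma_u^-\big)=\Gamma_u-X_u(q)\qquad(0\le u\le d), \tag{13}$$

where

$$\Gamma_u=\frac{\langle(x_{j+1}-x_j)/D'-\mu_0w,\;x_u\rangle}{E_u},\qquad X_u(q)=\frac\nu{2E_u}\sum_{i,\pm}E_i\,q_i^\pm\sigma_i^\pm\big(Y_{ui}/c\pm\delta m_{ui}\big).$$

Write $w=\sum_ub_ux_u$. Only $b_j$ and $b_{j+1}$ can be nonzero. They are nonnegative and sum to one. Put

$$\bar Y_u=b_jY_{ju}+b_{j+1}Y_{j+1,u},\qquad\bar m_u=b_jm_{ju}+b_{j+1}m_{j+1,u}.$$

Then $m_{ju}/2\le\bar m_u\le m_{ju}$, and

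$$\ell_u^\pm(w)/\nu=b_u/\nu+\bar Y_u/c\pm\delta\bar m_u. \tag{14}$$

*Step 1: the right side of (13) is within $14\varepsilon m_{ju}$ of $\bar Y_u$.*

Lemma 1(c) gives $|\mu_0\langle w,x_u\rangle|\le\varepsilon T^{-h}\le\varepsilon E_um_{ju}$. With Lemma 1(a,b) and $1-\varepsilon\le D_j/D'\le1$, this yields $|\Gamma_u-Y_{ju}|\le5\varepsilon m_{ju}$. Lemma 1(a) also gives $|Y_{ju}-\bar Y_u|\le8\varepsilon m_{ju}$.

Next, $|\sigma_i^\pm|\le3m_{ji}/\gamma$ for every $i$. This follows from $m_{ji}=1$ when $i\in\{j,j+1\}$, and from (11) and (14) otherwise. Moreover,

$$E_im_{ji}m_{ui}\le\min(E_j,E_u)=E_um_{ju}.$$

Hence, for all allowed $q$,

$$|X_u(q)|\le18\nu(d+1)\gamma^{-2}m_{ju}=\varepsilon m_{ju}.$$

*Step 2: the left side of (13) takes every value within $14\varepsilon m_{ju}$ of $\bar Y_u$.*

Suppose first that $u\notin\{j,j+1\}$ and that neither slope is clipped. Then $\sigma_u^\pm=\bar Y_u/c\pm\delta\bar m_u$, and the choice $q_u^\pm=c$ gives exactly $\bar Y_u$. Each weight can move by $\gamma$ in either direction. The left side can therefore move in either direction by

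$$\tfrac\gamma2\big(|\sigma_u^+|+|\sigma_u^-|\big)\ge\gamma\delta\bar m_u\ge\gamma^2m_{ju}/16\ge14\varepsilon m_{ju}.$$

In the remaining cases, $|\bar Y_u|\ge c(1-\delta)$. If $u\notin\{j,j+1\}$ and a slope is clipped, this follows from (14). If $u\in\{j,j+1\}$, Lemma 1(a) gives $\bar Y_u\ge c-12\varepsilon\ge c(1-\delta)$.

By (14), both slopes then have the sign of $\bar Y_u$ and modulus in $[1-2\delta,1]$. Up to that sign, the left side of (13) covers

$$[1-a,\;(1+a)(1-2\delta)]\supseteq[c-\gamma,\;1+h+\gamma/2].$$

Since $c-\gamma/8\le|\bar Y_u|\le1+h$ and $14\varepsilon\le\gamma/16$, the claim follows.

*Step 3: solving (13).*

For $\chi\in[-1,1]^{d+1}$, set $q_u^\pm(\chi)=1+a\chi_u\operatorname{sgn}\sigma_u^\pm$. As $\chi_u$ runs over $[-1,1]$, the left side of (13) runs affinely over its whole range, which is a nondegenerate interval.

By Steps 1 and 2, there is a unique $\chi'_u\in[-1,1]$ at which it equals $\Gamma_u-X_u(q(\chi))$. The map $\chi\mapsto\chi'$ is a continuous self-map of the cube. By Brouwer's theorem it has a fixed point, and this point solves (13). ∎

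Let $\Psi=\sum_{u,\pm}\varphi_u^\pm$. On the last segment $[x_0,x_1]$, Step 2 and (14) give $\ell_u^\pm(w)\ge b_u+\nu/2$ for $u=0,1$. Since $\mathrm{Hub}(y)\ge y-\nu/2$,

$$\Psi(w)\ge E_0b_0+E_1b_1\ge0.99\qquad\text{on }[x_0,x_1]. \tag{15}$$

We add two linear functions, which will bring the model to the start of the path. Put $v=(x_d-x_{d-1})/D_{d-1}$ and

$$\varphi_*^\pm(w)=\pm\frac{\langle v,w\rangle}{2a}.$$

With equal weights they cancel. With weights $q_*^+=1-a$ and $q_*^-=1+a$, their total gradient is $-v$. By Lemma 1(b,c),

$$0<\|v\|^2\le7\varepsilon E_{d-1}/D_{d-1}\le14\,T^{-1-h}/\varepsilon. \tag{16}$$

List all $Q$ functions as $\varphi_1,\dots,\varphi_Q$. Their sum is $\Psi$. The sum $G_0$ of their Lipschitz constants is poly.

### PART III: Placing the Losses in the Network

Choose a device position in the branch whose extreme weights $p^\pm$ have ratio $R$. Put $\bar p=(p^++p^-)/2$. Then $p^\pm=\bar p(1\pm a)$ and $1/2\le\bar p\le N$.

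Let $\alpha=\mu/\mu_0$, $U=\lceil5G_0^2/\mu_0\rceil$ and $J=QU$. By (7), $J\le\kappa\cdot\mathrm{poly}$.

Assign $U$ branches to each $\varphi_r$. In these branches, the chosen device has loss

$$\frac{\alpha QN}{\bar p}\,\varphi_r(w)+\frac\mu2\|w\|^2.$$

Every other device has loss $\frac\mu2\|w\|^2$. All local losses are $\mu$-strongly convex and $\alpha\Lambda$-smooth. Condition (7) gives

$$\alpha\Lambda\le\eta,\qquad\alpha\beta_k\le\varepsilon^3/\tau. \tag{17}$$

The weights in each branch sum to $N$, so the realized objective is

$$\alpha\Big(\sum_rq_r\varphi_r(w)+\frac{\mu_0}2\|w\|^2\Big). \tag{18}$$

Here $q_r$ is the mean, over the $U$ branches of $\varphi_r$, of the chosen device's weight divided by $\bar p$. Each branch can be sampled to give $p^-$ or $p^+$. Sampling therefore realizes any $q\in[1-a,1+a]^Q$ to within $1/U$ in each coordinate. For every $q$ in this cube, (18) is $\mu$-strongly convex and $\eta$-smooth.

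The global loss is $F=\alpha\Psi/\bar p+\frac\mu2\|w\|^2$. Thus $w^*=0$ and $\Delta=F$. Only the linear functions have nonzero gradients at $0$, so

$$\zeta=\frac{\alpha QN\|v\|}{2a\bar p}>0.$$

Using (16), $\mu=\alpha\varepsilon\gamma/(3T)$, $a\ge\gamma$ and $\bar p\ge1/2$, we get

$$\zeta^2/\mu\le\mathrm{poly}\cdot(\alpha/\bar p)\,T^{-h}. \tag{19}$$

Let $\rho=1/(5G_0)$, and let $\mathcal K$ be the set of points within distance $2\rho$ of $[x_0,x_1]$. This set is convex. By (15),

$$\Delta\ge\frac{\alpha}{2\bar p}\qquad\text{on }\mathcal K. \tag{20}$$

By (8), (19) and (20), every point of $\mathcal K$ satisfies (3) when $C_0$ is large. It remains to bring $\tau$ consecutive models into $\mathcal K$ infinitely often.

### PART IV: The Sampling Sequence

We first allow arbitrary weights $q\in[1-a,1+a]^Q$ in (18), and alternate two phases.

*Holding phase.* Use the weights of Lemma 2 for $j=d-1$, $w=x_d$ and $D'=D_{d-1}$. Weight the linear functions so that they contribute $-v$. The gradient of (18) then vanishes at $x_d$. Each step contracts the distance to $x_d$ by the factor $1-\beta_k\mu$. Since $\sum_k\beta_k=\infty$, the model is within $\rho$ of $x_d$ after finitely many steps.

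*Release phase.* Give the linear functions equal weights, and consider a reference run that starts exactly at $x_d$. For $j=d-1,\dots,0$, take the fewest further steps whose scaled sizes $\alpha\beta_k$ sum to some $D'\ge D_j$. By (17), $D'\le D_j+\varepsilon^3\le(1+\varepsilon)D_j$.

In each of these steps, use the weights of Lemma 2 at the current reference point. By (12), the reference run moves along the segment from $x_{j+1}$ and ends exactly at $x_j$. The last segment takes at least $D_0\tau/\varepsilon^3\ge\tau$ steps.

Apply the same weights to the model left by the holding phase. All steps are nonexpansive, so it stays within $\rho$ of the reference run.

*Rounding.* Now replace each weight vector by one that sampling realizes. This changes each gradient by at most $\alpha G_0/U$. The distance $\pi_k$ between the rounded and unrounded runs satisfies $\pi_0=0$ and

$$\pi_{k+1}\le(1-\beta_k\mu)\,\pi_k+\beta_k\alpha G_0/U.$$

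Hence $\pi_k\le G_0/(U\mu_0)\le\rho$ for all $k$. Every release phase therefore ends with $\tau$ consecutive models in $\mathcal K$. Repeating the two phases proves the first claim.

*Uniform sampling.* Let $\beta_k\equiv1/\eta$. By contraction, every run from $w^{(0)}$ stays in the ball of radius $\max(\|w^{(0)}\|,B/\mu)$ about $0$. One holding length suffices for all points of this ball. So a single finite block of samplings produces a window in $\mathcal K$ whenever it occurs.

Under independent uniform sampling, the block appears in disjoint time intervals independently, each time with the same positive probability. It therefore appears infinitely often almost surely. ∎

## Appendix C: Proof of Proposition 1

Use the instance of Appendix B with the two linear functions replaced by zero, so that $\zeta=0$. Start at $w^{(0)}=x_d$ and run one release phase, of length $k$. By (20), $\Delta(w^{(k)})\ge\alpha/(2\bar p)$.

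Since $\mathrm{Hub}(y)\le|y|$, inequality (11) gives

$$\Psi(x_d)\le E_d+3\nu(d+1)E_d/\gamma\le2E_d.$$

We also have $\frac{\mu_0}2\|x_d\|^2\le E_d$, $\bar p\le N$ and $E_d\le2T^{-h}$. Therefore

$$\Delta(w^{(0)})\le6N(\alpha/\bar p)\,T^{-h}.$$

With (8), this yields $\Delta(w^{(k)})\ge\kappa^a\Delta(w^{(0)})/\mathrm{poly}$.

The first segment alone takes at least $D_{d-1}\kappa\mu_0\ge\varepsilon^3\gamma\kappa/6$ steps, so $k\ge\kappa/\mathrm{poly}$. Finally, $\Delta(w^{(0)})\ge\frac\mu2\|w^{(0)}-w^*\|^2$ gives

$$\Delta(w^{(k)})\ge\frac{\eta\|w^{(0)}-w^*\|^2}{\mathrm{poly}\cdot\kappa^{1-a}}\ge\frac{\eta\|w^{(0)}-w^*\|^2}{\mathrm{poly}\cdot k^{1-a}}.$$

Taking $C_0$ large completes the proof. ∎

## Appendix D: Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* A device corresponds to one column index per layer, and the samples in different layers can be chosen separately. Hence $R=\prod_lR_l$. Since $\operatorname{artanh}a=\frac12\ln R$, the formula for $a$ follows.

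Fix a layer and drop its index on $P$, $n$, $\lambda$ and $\theta$. Let $\tilde e_i$ be the $i$th coordinate vector minus $\mathbf 1/n$. Then

$$|P[s,i]-1/n|=|\tilde e_s^\top P\,\tilde e_i|\le\lambda^\theta(1-1/n). \tag{21}$$

So all entries of $nP$ lie within $(n-1)\lambda^\theta$ of $1$. This gives $a_l\le(n-1)\lambda^\theta$.

The lower bound is the classical Dobrushin coefficient argument. By the definition of $a_l$,

$$|P[s,i]-P[s',i]|\le a_l\big(P[s,i]+P[s',i]\big).$$

Any two rows of $P$ are thus within $2a_l$ in $\ell_1$ norm. Consequently $P$ multiplies the range $\max_iy_i-\min_iy_i$ of any vector $y$ by at most $a_l$. Applying this to an eigenvector orthogonal to $\mathbf 1$ with eigenvalue $\pm\lambda^\theta$ gives $\lambda^\theta\le a_l$. ∎

*Proof of Corollary 1.* For $\theta\ge\theta_0$, inequality (21) shows that Assumption 2 holds. Proposition 2 and the subadditivity of $\tanh$ give

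$$\lambda^\theta\le a\le\tfrac12\lambda^{\theta-\theta_0}.$$

In particular, $R\le3$.

If $\theta\ge\theta^*+\theta_0$, then $a\ln\kappa\le1/2$. Theorem 1(ii) with $\tau=1$ gives the first statement.

If $\theta\le(1-\xi)\theta^*$, then $a\ln\kappa\ge(\ln\kappa)^\xi$. For large $\kappa$ we have $Z\le e^{(\ln\kappa)^\xi/2}$. Theorem 2 with $\tau=1$ then applies and gives the second statement. ∎
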